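# From Neuronal Spikes Back to Avalanches – Limits of Reconstruction and an Order-Optimal Time Bin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuronal avalanches are defined through the number of active units, but experiments record only spikes, and usually only some of them. This article asks whether the individual avalanches can be reconstructed from such a recording by any method. The question is answered for the steady state of the binary pumped branching process, with degree of criticality $0<r/s\le 1/2$, when each spike is recorded independently with probability $\eta$.

The smallest possible relative error is determined up to factors that depend only on the ratio $\alpha$ of the spontaneous creation rate to the branching rate. As criticality is approached at fixed $\alpha$ and $\eta$, this error tends to zero if $\alpha\le1$. If $\alpha>1$, it stays bounded away from zero, even when every spike is recorded. For $\eta\ge(r/s)^2$, the error is of order $(r/(s\sqrt\eta))^{1-\alpha}$ when $\alpha<1$. In the same range of $\eta$ and for every $\alpha$, ordinary time binning attains the optimal order if the bin is the geometric mean of the average inter-spike interval and the autocorrelation time. Explicit bounds on the performance of all methods under strong input are also derived.

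## I. Introduction

Avalanches are commonly extracted from a spike recording by attaching a time bin to each spike and cutting wherever no bin is present. The customary bin is the average inter-spike interval $\langle\mathrm{ISI}\rangle$ [1]. The resulting statistics depend on the bin and on the fraction of the activity that is recorded [2,3].

Pausch [4] introduced the pumped branching process as a continuous-time model in which both the spikes and the true avalanches are defined. He showed how its parameters can be estimated without bins. He also compared binned and true avalanche statistics in simulations, and found that the single-particle extinction time is a better bin than $\langle\mathrm{ISI}\rangle$. Parameters and statistics, however, do not say where the avalanches of a given recording lie. *Do the spikes contain this information at all?*

Earlier work examines particular procedures. Levina and Priesemann [3] studied which bins leave subsampled size distributions invariant. Notarmuzi et al. [5] chose the bin for Hawkes processes by a percolation criterion. Martinello et al. [6] showed that binned avalanches can differ strongly from causal ones, and Williams-García et al. [7] used inferred connectivity to separate causal cascades. None of these works bounds the error of all procedures.

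This article provides such bounds. It assumes binary branching, a steady state and independent subsampling, and it finds the following.

1. For $r/s\le1/2$, the optimal reconstruction error is determined up to constants, jointly in the degree of criticality and the recorded fraction. It can vanish at criticality only if the creation rate $\gamma$ does not exceed the branching rate $q_2$, Sec. III A.
2. If the recorded fraction is at least $(r/s)^2$, the bin $\sqrt{\langle\mathrm{ISI}\rangle/r}$ is optimal up to a constant factor among all methods, Sec. III C. The bin $\langle\mathrm{ISI}\rangle$ fails in every critical limit in which reconstruction is possible, Sec. IV A.
3. For $\gamma>q_2$, in the critical limit, the recording explains at most an explicit fraction of the variance of the time at which the current avalanche ends, Sec. III D.
4. For all subcritical parameters, rules that label the first spikes of avalanches obey an explicit bound on precision times recall, Sec. III E.

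The value $\gamma=q_2$ is the classical boundary between recurrence and transience of critical branching with immigration [8]. Below it, the avalanche exponents vary with the input [9]. What is new here is its role as the limit of observability, together with the error rates. The lower bounds compare two conditionally independent copies of the hidden process, a standard device in Bayesian inference [10].

Sec. II collects the required properties of the model. Sec. III contains the reconstruction bounds, and Sec. IV relates them to the data analysed in [4]. The longer calculations are in the appendices.

## II. Pumped branching

### A. Model

Particles are created spontaneously at rate $\gamma>0$. Each particle lives for an exponential time of rate $s$. It is then replaced by two new particles with probability $p_2>0$, or disappears with probability $p_0=1-p_2$. Write

$$\lambda=sp_2=q_2,\quad \mu=sp_0,\quad r=\mu-\lambda>0,\quad \rho=\lambda/\mu,\quad \alpha=\gamma/\lambda .$$

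Time is measured in units of $1/s$, so that $s=1$ wherever $s$ is not displayed.

A created particle together with its descendants is a *causal avalanche*. The particle number $N(t)$ is the sum over all causal avalanches created up to time $t$. An *avalanche* is a maximal interval on which $N>0$. Every creation and every branching event is a *spike*. Each spike is recorded independently with probability $\eta\in(0,1]$, and the *recording* is the set of recorded spike times on the whole time axis.

The process $N$ is a birth–death chain and is therefore reversible. Its steady-state distribution is [4]

$$\pi(m)=\pi_0\,\frac{\alpha^{(m)}}{m!}\,\rho^m,\qquad \pi_0=(1-\rho)^\alpha=(r/\mu)^\alpha, \tag{1}$$

where $\alpha^{(m)}$ is the rising factorial. The mean is $\gamma/r$ and the autocorrelation time is $1/r$. Recorded spikes occur at rate $\eta(\gamma+\lambda\gamma/r)$, so $\langle\mathrm{ISI}\rangle=r/(\eta\gamma\mu)$.

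The symbols $\mathbb P$ and $\mathbb E$ refer to the steady state, unless a subscript gives the initial state or distribution.

### B. Return to the empty state

Let $v(t)$ be the probability that a causal avalanche survives to age $t$, and let $P_0(t)=\mathbb P_0(N(t)=0)$. These are known [4,11]:

$$v(t)=\frac{r}{\mu e^{rt}-\lambda},\qquad P_0(t)=e^{-\gamma\int_0^tv}=\frac{\pi_0}{(1-\rho e^{-rt})^{\alpha}}=\Bigl(1+\lambda\,\frac{1-e^{-rt}}{r}\Bigr)^{-\alpha}. \tag{2}$$

The central observable is the time at which the current avalanche ends,

$$R=\inf\{t\ge0:N(t)=0\}.$$

For a system started empty, let $T_d$ be the first time at or after $d$ at which it is empty. Appendix A shows that

$$h(m):=\mathbb E_m[R]=\frac1{\pi_0}\int_0^\infty P_0(t)\bigl[1-(1-v(t))^m\bigr]\,dt, \tag{3}$$

$$\mathbb E[R]=\frac1{\pi_0}\int_0^\infty\bigl(P_0(t)-\pi_0\bigr)\,dt, \tag{4}$$

$$g(d):=\mathbb E_0[T_d]=\frac1{\pi_0}\int_0^dP_0(t)\,dt, \tag{5}$$

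and that

$$\mathbb E_0[T_d^2]\ge2\,\mathbb E[R]\,\bigl(g(d)-d\bigr),\qquad \mathbb E[R]^2\le\operatorname{Var}R\le\mathbb E[R]^2+\frac{2\,\mathbb E[R]}{r}. \tag{6}$$

### C. Estimates close to criticality

The error rates are derived in the regime

$$0<r/s\le\tfrac12,\qquad (r/s)^2\le\eta\le1. \tag{7}$$

Define

$$\tau=\eta^{-1/2}\in[1,1/r],\qquad \Phi(x)=\int_0^x(1+t)^{-\alpha}\,dt .$$

The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $\alpha$ and is uniform on compact subsets of $(0,\infty)$. The notation $a\asymp b$ means that both $a\lesssim b$ and $b\lesssim a$ hold. In the regime (7), Appendix A gives

$$\pi_0\,g(\tau)\asymp\Phi(\tau),\qquad \pi_0\,\mathbb E[R]\asymp\Phi(1/r),\qquad \pi_0\tau\lesssim\tau^{1-\alpha}\lesssim\Phi(\tau), \tag{8}$$

$$\pi_0\,h(m)\lesssim\Phi(\tau)+m\tau^{-\alpha}\qquad\text{for all }m\ge0. \tag{9}$$

## III. Reconstruction of avalanches

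### A. The reconstruction error

Any method that cuts a recording into avalanches yields an estimate $\widehat R$ of $R$. An estimator may use the entire past and future of the recording, the true parameters and independent randomness. The smallest relative error is

$$\mathcal E=\inf_{\widehat R}\frac{\mathbb E|\widehat R-R|}{\mathbb E[R]}\in[0,1]. \tag{10}$$

This quantity measures the quality of the whole segmentation. The instants $0$ and $t>0$ lie in the same avalanche exactly when $R>t$. For a time-invariant method, the numerator is therefore the measure, per unit time, of the pairs of instants that are wrongly joined or wrongly separated. The denominator is the measure of the pairs that truly belong together.

Time binning with bin $\Delta$ gives the estimator

$$R_\Delta=\inf\{t\ge0:\text{no recorded spike lies in }(t-\Delta,t]\}.$$

**Result 1.** *In the regime (7), with $\Delta_*=\sqrt{\langle\mathrm{ISI}\rangle/r}$,*

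$$\mathcal E\;\asymp\;\frac{\mathbb E|R_{\Delta_*}-R|}{\mathbb E[R]}\;\asymp\;\frac{\Phi(\eta^{-1/2})}{\Phi(s/r)}. \tag{11}$$

*If $r/s\le1/2$ and $\eta<(r/s)^2$, then $\mathcal E\asymp1$.*

For fixed $\alpha$, Eq. (11) separates three cases.

| Input | Order of $\mathcal E$ in the regime (7) | As $r/s\to0$, $\mathcal E\to0$ exactly when |
|---|---|---|
| $\gamma<q_2$ | $\bigl(r/(s\sqrt\eta)\bigr)^{1-\alpha}$ | $\eta\,(s/r)^2\to\infty$ |
| $\gamma=q_2$ | $\ln(1+\eta^{-1/2})/\ln(1+s/r)$ | $\ln(1/\eta)/\ln(s/r)\to0$ |
| $\gamma>q_2$ | $1$ | never |

The constants in Eq. (11) are uniform near $\alpha=1$, and $\Phi(1)/\Phi(\infty)=1-2^{1-\alpha}$ for $\alpha>1$. For a complete recording, the error that remains at criticality therefore vanishes linearly as $\gamma$ decreases to $q_2$.

The lower bound in Eq. (11) is proved in Sec. III B and the upper bound in Sec. III C. The statement for $\eta<(r/s)^2$ then follows because $\mathcal E$ cannot increase with $\eta$: a sparser recording can be produced from a denser one by discarding spikes at random.

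### B. Two circuits with the same recording

Let $\mathcal G$ be any information that determines the recording. Let $N'$ be a second copy of $N$, such that the two copies are independent and identically distributed given $\mathcal G$. Write $R'$ for its first empty time. Every estimator has the same error for $R$ as for $R'$. The triangle inequality and the conditional variance formula give

$$\mathbb E|\widehat R-R|\ge\tfrac12\mathbb E|R-R'|,\qquad \mathbb E\bigl[\operatorname{Var}(R\mid\text{recording})\bigr]\ge\tfrac12\mathbb E\bigl[(R-R')^2\bigr]. \tag{12}$$

The idea is that when one copy empties, the other stays occupied for a random time $D$. New input during that time can prolong its avalanche considerably.

**Lemma.** *For each of the following pairs $(\kappa,D)$, the information $\mathcal G$ can be chosen so that*

$$\mathbb E\,|R-R'|^k\ge\kappa\,\mathbb E_0[T_D^k],\qquad k=1,2, \tag{13}$$

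*where $D$ is independent of the process that defines $T_D$.*

*(i) For any $\eta$: $\kappa=1-\pi_0$ and $\mathbb P(D>t)=e^{-t}$.*

*(ii) For $\eta<1$: $\kappa=1$ and $\mathbb P(D\le t)=(1-\tilde\rho\,e^{-\tilde rt})^\alpha$, where*

$$\tilde r=\sqrt{r^2+\eta(1-r^2)},\qquad\tilde\rho=\frac{1-\tilde r}{1+\tilde r}.$$

*Proof of (i).* Call a particle *terminal* if it disappears instead of branching. Let $\mathcal G$ contain the creation times, the family trees, the lifetimes of all non-terminal particles, and which spikes are recorded. It determines every spike time. Given $\mathcal G$, the terminal lifetimes are independent exponential variables of rate 1, and $N'$ is obtained by drawing them afresh.

Put $M=\min(R,R')$. With probability at least $1-\pi_0$, the two copies are not both empty at time 0. On that event exactly one copy is empty at time $M$, because simultaneous disappearances in the two copies have probability zero.

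Non-terminal particles are present in both copies at the same times, so the occupied copy contains a terminal particle at time $M$. By the strong Markov property of the pair, its remaining lifetime $D$ is exponential with rate 1. The causal avalanches created after $M$ form an independent process started empty. The occupied copy cannot empty until that particle has disappeared and this new process is empty. Hence $|R-R'|\ge T_D$ on the event above.

*Proof of (ii).* Call a causal avalanche *hidden* if none of its spikes, including its creation, is recorded. The hidden causal avalanches form a Poisson process that is independent of the others. Let $\mathcal G$ contain all the others, with their recorded spikes. The copy $N'$ uses an independent version $H'$ of the hidden ones.

First consider the distribution of $H'$. Let $u$ be the probability that a given particle and its descendants produce no recorded branching event. It is the root in $[0,1]$ of $u=\mu+\lambda(1-\eta)u^2$, namely $u=2\mu/(1+\tilde r)$. Conditioned on this event, the lifetimes are unchanged and the particles branch independently with probability

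$$\tilde\lambda=\lambda(1-\eta)u=(1-\tilde r)/2 .$$

Hidden causal avalanches are created at rate $\gamma(1-\eta)u=\alpha\tilde\lambda$. Thus $H'$ is a pumped branching process with the same $\alpha$ and with $r$ replaced by $\tilde r$.

Let $D_x$ be the longest remaining duration among the causal avalanches of $H'$ that are alive at time $x$, or zero if there are none. Eq. (2), applied to $H'$, gives

$$\mathbb P(D_x\le t)=\exp\Bigl(-\alpha\tilde\lambda\int_t^\infty\tilde v\Bigr)=(1-\tilde\rho\,e^{-\tilde rt})^\alpha .$$

Now condition on all causal avalanches of $N$. This fixes $R$ and leaves the distribution of $H'$ unchanged. Both $D_R$ and the indicator of $\{R'\ge R\}$ increase when points are added to $H'$. The Harris–FKG inequality states that bounded increasing functions of a Poisson process have nonnegative covariance [12]. After truncation, it gives for every nondecreasing $\psi\ge0$

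$$\mathbb E[\psi(D_R);\,R'\ge R]\ge\mathbb P(R'\ge R)\,\mathbb E[\psi(D)]\ge\tfrac12\mathbb E[\psi(D)].$$

The last step uses the symmetry between the two copies.

Finally, consider the filtration that reveals each causal avalanche of either copy completely at its creation. For this filtration $R$ is a stopping time, and $D_R$ and $\{R'\ge R\}$ are known at time $R$. The causal avalanches of $N'$ created after $R$ therefore form an independent process started empty. On $\{R'\ge R\}$ it follows that $R'-R\ge T_{D_R}$. Taking $\psi(d)=\mathbb E_0[T_d^k]$ and using $\mathbb E|R-R'|^k=2\,\mathbb E[(R'-R)_+^k]$ proves Eq. (13). ∎

Eqs. (5), (12) and (13) show that every estimator satisfies

$$\mathbb E|\widehat R-R|\ge\frac{\kappa}{2\pi_0}\int_0^\infty\mathbb P(D>t)\,P_0(t)\,dt\ge\frac\kappa2\,\mathbb P(D>\tau)\,g(\tau). \tag{14}$$

In the regime (7), the factor $\kappa\,\mathbb P(D>\tau)$ is bounded below as follows.

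- If $\eta\ge1/2$, use (i). Then $\tau\le\sqrt2$, and $\kappa\ge1-(2/3)^\alpha$ because $\rho\ge1/3$.
- If $\eta<1/2$, use (ii). Then $\tilde r^2\le5/8$, so $\tilde\rho\ge1/10$. Also $\tilde r\tau\le\sqrt2$. Hence $\mathbb P(D>\tau)\ge1-(1-e^{-\sqrt2}/10)^\alpha$.

Eq. (8) now gives $\mathcal E\gtrsim\Phi(\tau)/\Phi(1/r)$, which is the lower bound of Result 1.

Case (i) also gives a bound with an explicit constant. The mean avalanche duration is $\mathbb E[L]=(1-\pi_0)/(\gamma\pi_0)$ [4], and $P_0(t)\ge e^{-\gamma t}$. The first inequality of Eq. (14) therefore implies, for all subcritical parameters,

$$\mathbb E|\widehat R-R|\ge\frac{\gamma}{2(\gamma+s)}\,\mathbb E[L]. \tag{15}$$

This holds even for an observer who sees every spike and is told which spike triggered which.

### C. Time bins attain the optimal order

Assume the regime (7), and let $\Delta\asymp\tau$. This includes $\Delta_*=\tau/\sqrt{\gamma\mu}$. The binned avalanche can end too late or too early, and the two errors are bounded separately.

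*Late ends.* Put $\sigma_0=R$, and let $\sigma_{j+1}$ be the first empty time at or after $\sigma_j+\Delta$. Call trial $j$ successful if $(\sigma_j,\sigma_j+\Delta]$ contains no recorded spike. In that case $R_\Delta\le\sigma_{j+1}$. The trials are independent and identically distributed, with mean length $g(\Delta)$.

The number of causal avalanches with a recorded spike in such a window is Poisson distributed. Its mean is at most the expected number of recorded spikes in the window. Since $\mathbb E_0[N(t)]\le\gamma t$, this is at most

$$\eta\bigl(\gamma\Delta+\lambda\gamma\Delta^2/2\bigr)\lesssim1 .$$

Each trial therefore succeeds with probability $\gtrsim1$. Wald's identity, the concavity of $g$ and Eq. (8) give

$$\mathbb E[(R_\Delta-R)_+]\lesssim g(\Delta)\lesssim\Phi(\tau)/\pi_0. \tag{16}$$

*Early ends.* The time $R_\Delta$ is a stopping time. By the strong Markov property and Eq. (9),

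$$\mathbb E[(R-R_\Delta)_+]=\mathbb E[h(N(R_\Delta));\,R_\Delta<R]\lesssim\frac{\Phi(\tau)+\tau^{-\alpha}K}{\pi_0}, \tag{17}$$

where $K=\mathbb E[N(R_\Delta);\,R_\Delta<R]$. A window of length $\Delta$ without recorded spikes is unlikely if it begins with many more than $\tau$ particles. Appendix B uses this to prove

$$K\lesssim\tau^\alpha\,\Phi(\tau). \tag{18}$$

Eqs. (16)–(18) give $\mathbb E|R_\Delta-R|\lesssim\Phi(\tau)/\pi_0$. Dividing by $\mathbb E[R]\asymp\Phi(1/r)/\pi_0$ completes the proof of Result 1.

### D. Strong input

How much does the recording reveal above the threshold? Define the fraction of the variance of $R$ that it explains,

$$V=\frac{\operatorname{Var}\bigl(\mathbb E[R\mid\text{recording}]\bigr)}{\operatorname{Var}R}.$$

**Result 2.** *For fixed $\alpha>1$ and $\eta\in(0,1]$,*

$$\limsup_{r/s\to0}V\le\min\Bigl\{\frac{3}{\alpha+2},\;\alpha\,(4\eta)^{(\alpha-1)/2}\Bigr\}. \tag{19}$$

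*Proof.* Eqs. (4)–(6), (12) and (13) give

$$1-V\ge\kappa\,\frac{\mathbb E[R]^2}{\operatorname{Var}R}\cdot\frac{\int_0^\infty\mathbb P(D>t)\,(P_0(t)-\pi_0)\,dt}{\int_0^\infty(P_0(t)-\pi_0)\,dt}.$$

As $r\to0$, $\kappa\to1$. Moreover $r\,\mathbb E[R]\asymp r^{1-\alpha}\to\infty$, so $\mathbb E[R]^2/\operatorname{Var}R\to1$ by Eq. (6).

The function $P_0(t)-\pi_0$ converges pointwise to $(1+t/2)^{-\alpha}$. The convergence also holds in $L^1$, by the bounds (A2) and (A3) of Appendix A. With $D$ following its limiting distribution,

$$\limsup_{r\to0}V\le\frac{\alpha-1}{2}\int_0^\infty\mathbb P(D\le t)\,(1+t/2)^{-\alpha}\,dt. \tag{20}$$

In case (i), the right-hand side equals $1-\frac{\alpha-1}{2}\int_0^\infty e^{-t}(1+t/2)^{-\alpha}dt$. Since $(1+t/2)^{-\alpha}\ge e^{-\alpha t/2}$, it is at most $3/(\alpha+2)$.

In case (ii), $\tilde r\to\sqrt\eta$ and $1-\tilde\rho e^{-\tilde rt}\le2\tilde r(1+t/2)$. With $x=1+t/2$, the right-hand side of Eq. (20) is at most

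$$(\alpha-1)\int_0^\infty\min\{2\sqrt\eta,\,1/x\}^\alpha\,dx=\alpha\,(2\sqrt\eta)^{\alpha-1}.$$

For $\eta=1$ this second bound is trivial. ∎

Thus, if the input is very strong, or if it exceeds the threshold and the recording is very sparse, the spikes say almost nothing about when the current avalanche ends.

### E. Labelling the first spike of an avalanche

A spike is a *start* if the system is empty just before it. Suppose that a rule uses the complete recording to label some spikes as starts. Fix a time window. The *precision* is the expected number of correct labels in the window divided by the expected number of labels. The *recall* is the same quantity divided by the expected number of starts.

**Result 3.** *For all $r>0$ and $\gamma>0$, every such rule satisfies*

$$\text{precision}\times\text{recall}\le F^{-\alpha},\qquad F=\sum_{k=0}^\infty\Bigl(1+\frac{2k}{p_0}\Bigr)\frac{(p_0p_2/4)^k}{k!\,\bigl(1+\frac r{2s}\bigr)^{(k)}}. \tag{21}$$

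*As $r/s\to0$, $F\to I_0(\frac12)+I_1(\frac12)\approx1.321$, where $I_n$ is a modified Bessel function.*

*Proof.* Use the two copies from case (i) of the Lemma. For a spike at time $x$, let $Y_x\in\{0,1\}$ be its label, and let $b_x$ be its probability of being a start given $\mathcal G$. The expected number of correct labels is $\mathbb E\sum_xY_xb_x$, where the sum runs over the spikes in the window. The Cauchy–Schwarz inequality gives

$$\Bigl(\mathbb E\sum_xY_xb_x\Bigr)^2\le\mathbb E\sum_xY_x\cdot\mathbb E\sum_xb_x^2 .$$

The last factor is the expected number of spikes that are starts in both copies. Starts are spontaneous creations, and a creation occurs at rate $\gamma$ independently of the past. Starts therefore occur at rate $\gamma\pi_0$, and common starts occur at rate $\gamma\,\mathbb P(N(0)=N'(0)=0)$. Hence

$$\text{precision}\times\text{recall}\le\mathbb P\bigl(N(0)=N'(0)=0\bigr)/\pi_0 .$$

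Appendix C shows that this ratio equals $F^{-\alpha}$. ∎

## IV. Relation to experimental data

### A. The choice of time bin

The bin $\Delta_*=\sqrt{\langle\mathrm{ISI}\rangle/r}$ can be computed without knowing $s$ or $\eta$. It requires only the observed spike rate and the autocorrelation time, and the latter can be estimated under subsampling [13].

For a complete recording, $\Delta_*\asymp1/(sp_0)$. Sec. III C thus shows that the extinction time proposed in [4] is an order-optimal bin. Under subsampling, $\Delta_*$ grows like $\eta^{-1/2}$, whereas $\langle\mathrm{ISI}\rangle$ grows like $\eta^{-1}$.

The customary bin is smaller than $\Delta_*$ by a factor of order $r/(s\sqrt\eta)$. This has the following consequence, which is proved in Appendix D.

**Result 4.** *Fix $\alpha$, and let $r/s\to0$ with $\eta\,(s/r)^2\to\infty$. Then $R_{\langle\mathrm{ISI}\rangle}/R\to0$ in probability.*

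By Result 1, these assumptions hold in every critical limit at fixed $\alpha$ in which $\mathcal E\to0$. Whenever the avalanches can be reconstructed, the customary bin therefore returns a vanishing fraction of their remaining duration.

### B. In vivo and in vitro parameters

The following statements take the model and the fitted parameters of [4] at face value.

Most of the *in vivo* recordings analysed there have $\gamma/s$ between $0.5$ and $2.5$. Since $q_2<s/2$, they lie above the threshold. For the data set ec016.448, the values $r/s=0.13125$ and $\gamma/s=0.86$ give $\alpha\approx1.98$ and $F\approx1.268$. By Result 3, precision times recall is below $0.63$, so no rule reaches 80% in both.

The *in vitro* data set 7-2 at day 33 has $r/s=0.01953$ and $\gamma/s=0.11$, which gives $\alpha\approx0.22$. It lies well below the threshold, on the side where the error vanishes at criticality.

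## V. Conclusion

Whether the avalanches of a nearly critical pumped branching process can be found from its spikes depends on the strength of the input. For $\gamma<q_2$, recording a fraction much larger than $(r/s)^2$ of the spikes is necessary and sufficient, and a suitably chosen time bin is optimal up to a constant factor. For $\gamma>q_2$, no method is asymptotically exact, even with a complete recording and knowledge of which spike triggered which.

These limits concern individual avalanches. They do not prevent the estimation of parameters, or of the avalanche distributions that the parameters imply. They do matter for analyses that treat the reconstructed segments as the true avalanches.

The sharp constants in Eq. (11) have not been determined. It also remains open how the threshold changes on a connectome, where the recorded spikes are not an independent sample of the activity.

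## Appendix A: Return times

The Laplace transform argument below is standard for Markov chains [14]. For an initial distribution $\nu$ with finite mean, put

$$J_\nu(t)=P_0(t)-\mathbb P_\nu(N(t)=0)=P_0(t)\,\mathbb E_\nu\bigl[1-(1-v(t))^{N(0)}\bigr].$$

This function is nonnegative and decays exponentially. In particular, $J_\pi=P_0-\pi_0$.

Let a hat denote the Laplace transform. The strong Markov property at $R$ gives $\widehat J_\nu(\theta)=(1-\mathbb E_\nu[e^{-\theta R}])\widehat P_0(\theta)$. Since $\theta\widehat P_0(\theta)=\pi_0+\theta\widehat J_\pi(\theta)$,

$$\int_0^\infty e^{-\theta t}\,\mathbb P_\nu(R>t)\,dt=\frac{\widehat J_\nu(\theta)}{\pi_0+\theta\widehat J_\pi(\theta)} .$$

The value and the derivative at $\theta=0$ are

$$\mathbb E_\nu[R]=\frac1{\pi_0}\int_0^\infty J_\nu\,dt,\qquad\frac12\mathbb E_\nu[R^2]=\mathbb E_\nu[R]\,\mathbb E[R]+\frac1{\pi_0}\int_0^\infty tJ_\nu\,dt. \tag{A1}$$

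The first identity gives Eqs. (3) and (4).

If $\nu$ is the distribution of $N(d)$ for a system started empty, then $J_\nu(t)=P_0(t)-P_0(t+d)$. Moreover, $T_d-d$ is distributed as $R$ under $\mathbb P_\nu$. This gives Eq. (5) and the first inequality in Eq. (6).

By Eq. (2), $J_\pi$ is a positive combination of the functions $e^{-krt}$ with $k\ge1$. Hence $0\le\int tJ_\pi\le r^{-1}\int J_\pi$, which gives the remaining inequalities in Eq. (6).

Now assume the regime (7). Then $1/4\le\lambda<1/2$, $\rho\ge1/3$ and $\pi_0\asymp r^\alpha$. Eq. (2) yields

$$P_0(t)\asymp(1+t)^{-\alpha}\qquad\text{for }t\le1/r, \tag{A2}$$

$$P_0(t)-\pi_0\lesssim r^\alpha e^{-rt}\qquad\text{for }t\ge1/r. \tag{A3}$$

The first estimate in Eq. (8) follows from Eqs. (5) and (A2). The third follows from $\pi_0\lesssim\tau^{-\alpha}$ and $\Phi(\tau)\ge\tau(1+\tau)^{-\alpha}$.

For the second estimate, note that for $t\le1/r$,

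$$1\ge1-\frac{\pi_0}{P_0(t)}=1-(1-\rho e^{-rt})^\alpha\ge1-\Bigl(1-\frac1{3e}\Bigr)^\alpha .$$

This range contributes $\asymp\Phi(1/r)$ to the integral in Eq. (4). By Eq. (A3), the remaining range contributes $\lesssim r^{\alpha-1}\lesssim\Phi(1/r)$.

Finally, $1-(1-v)^m\le\min(1,mv)$ and $\gamma P_0v=-P_0'$. Eq. (3) then gives

$$\pi_0h(m)\le\int_0^\tau P_0\,dt+\frac m\gamma P_0(\tau),$$

which implies Eq. (9).

## Appendix B: Particle number at an early end

Let $w(t)$ be the probability that a given particle or its descendants produce a recorded branching event within time $t$. It is nondecreasing, and its backward equation is

$$w'=-rw-\lambda w^2+\lambda\eta(1-w)^2,\qquad w(0)=0 .$$

Recall that $r\le1/\tau$, $\eta=\tau^{-2}$ and $1/4\le\lambda<1/2$. As long as $w\le1/(10\tau)$, the equation gives $w'\ge1/(20\tau^2)$. Since $\Delta\asymp\tau$, it follows that $w(\Delta)\ge c/\tau$ for a constant $c=c(\alpha)\in(0,1/10]$.

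Define

$$Q(m)=\mathbb E_m\bigl[N(\Delta);\ \text{no recorded spike in }(0,\Delta]\bigr].$$

The $m$ initial families and the newly created particles evolve independently. At time $\Delta$, each family has mean size at most 1, and the new particles and their descendants number at most $\gamma\Delta$ on average. Consequently,

$$Q(m)\le m\Bigl(1-\frac c\tau\Bigr)^{m-1}+\gamma\Delta\Bigl(1-\frac c\tau\Bigr)^m\lesssim(m+\tau)\,e^{-cm/\tau}. \tag{B1}$$

If $R_\Delta=0$, the window $(-\Delta,0]$ contains no recorded spike. This case contributes at most $\sum_m\pi(m)Q(m)$ to $K$.

If $0<R_\Delta<R$, there is a recorded spike at time $R_\Delta-\Delta\in(-\Delta,R)$, followed by a window of length $\Delta$ without one. This contribution is bounded by summing over all recorded spikes in $(-\Delta,R)$.

In state $m$, recorded spikes occur at rate $\eta(\gamma+\lambda m)$ and lead to state $m+1$. The expected time spent in state $m$ during $(-\Delta,0)$ is $\pi(m)\Delta$. By reversibility, the expected time spent there during $(0,R)$ is

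$$\int_0^\infty\mathbb P(N(t)=m,\,R>t)\,dt=\pi(m)\int_0^\infty\mathbb P_m(R>t)\,dt=\pi(m)h(m).$$

Applying the Markov property at each recorded spike gives

$$K\le\sum_m\pi(m)Q(m)+\sum_m\pi(m)\bigl(\Delta+h(m)\bigr)\,\eta(\gamma+\lambda m)\,Q(m+1). \tag{B2}$$

Eqs. (1), (8) and (9) give

$$\pi(m)\lesssim\pi_0(1+m)^{\alpha-1},\qquad \pi_0\bigl(\Delta+h(m)\bigr)\lesssim\Phi(\tau)\,(1+m/\tau).$$

In addition, $\sum_m(1+m)^ae^{-cm/\tau}\lesssim\tau^{a+1}$ for $a\in\{\alpha-1,\alpha,\alpha+1,\alpha+2\}$. By Eq. (B1), the first sum in Eq. (B2) is $\lesssim\pi_0\tau^{\alpha+1}\lesssim\tau^\alpha\Phi(\tau)$. The second sum is

$$\lesssim\frac{\Phi(\tau)}{\tau^2}\sum_m(1+m)^\alpha\Bigl(1+\frac m\tau\Bigr)(m+\tau)\,e^{-cm/\tau}\lesssim\tau^\alpha\,\Phi(\tau).$$

This proves Eq. (18).

## Appendix C: Probability that both copies are empty

In construction (i), let $v_2(t)$ be the probability that a causal avalanche of age $t$ is alive in at least one copy. Then $v_2\le2v$. Conditioning on the fate of the first particle gives

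$$1-v_2(t)=\mu(1-e^{-t})^2+\lambda\int_0^te^{-x}\bigl(1-v_2(t-x)\bigr)^2dx .$$

Differentiation turns this into

$$v_2'=-rv_2-\lambda v_2^2+\mu e^{-2t},\qquad v_2(0)=1 .$$

Put $y(t)=\exp\bigl(\lambda\int_0^tv_2\bigr)$. Since creations form a Poisson process, $\mathbb P(N(0)=N'(0)=0)=y(\infty)^{-\alpha}$. The function $y$ satisfies

$$y''+ry'=\lambda\mu e^{-2t}y,\qquad y(0)=1,\quad y'(0)=\lambda,\quad y'(\infty)=0 .$$

Substitution shows that the same differential equation is solved by

$$z(t)=\sum_{k\ge0}c_k\,e^{-(r+2k)t},\qquad c_k=\frac{(\lambda\mu/4)^k}{k!\,(1+r/2)^{(k)}} .$$

The quantity $e^{rt}(zy'-z'y)$ is therefore constant. Comparing its values at $t=\infty$ and $t=0$ gives

$$r\,y(\infty)=\sum_kc_k(\lambda+r+2k)=\mu F .$$

With Eq. (1), $\mathbb P(N(0)=N'(0)=0)=\pi_0F^{-\alpha}$. At $r=0$, the series for $F$ becomes $\sum_k(1+4k)16^{-k}/(k!)^2=I_0(\frac12)+I_1(\frac12)$.

## Appendix D: The average inter-spike interval as time bin

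Let $\Delta=\langle\mathrm{ISI}\rangle\asymp r\tau^2$, and assume $r\tau\to0$. Result 4 follows if $R/\Delta\to\infty$ in probability while $R_\Delta/\Delta$ remains tight.

The expected empty time in $[0,2t]$ is $2t\pi_0$. By the Markov property at $R$, it is also at least $\mathbb P(R\le t)\,tP_0(t)$. Hence

$$\mathbb P(R\le t)\le2\,(1-\rho e^{-rt})^\alpha .$$

For $t=n\Delta$ with $n$ fixed, this tends to zero, because $\rho\to1$ and $r\Delta\to0$. Thus $R/\Delta\to\infty$ in probability.

Next, divide $(0,n\Delta]$ into $n$ windows of length $\Delta$. Given the past, a window that begins with $m$ particles contains no recorded spike with probability at least

$$(1-w(\Delta))^m\exp\bigl[-\eta(\gamma\Delta+\lambda\gamma\Delta^2/2)\bigr].$$

Here $w(\Delta)\le\lambda\eta\Delta\lesssim r$, and the exponential tends to 1. Fix $A>2$. For $m\le A\gamma/r$ and small $r$, this probability is at least a constant $c_A>0$.

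The mean of $N$ is $\gamma/r$, so each window begins above the level $A\gamma/r$ with probability at most $1/A$. By Markov's inequality, at least half of the windows begin at or below that level, except with probability $2/A$. Therefore

$$\mathbb P(R_\Delta>n\Delta)\le2/A+(1-c_A)^{n/2}.$$

Choosing first $A$ and then $n$ large proves tightness.

## References

[1] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[2] V. Priesemann, M. H. J. Munk and M. Wibral, BMC Neurosci. **10**, 40 (2009).

[3] A. Levina and V. Priesemann, Nat. Commun. **8**, 15140 (2017).

[4] J. Pausch, *From Neuronal Spikes to Avalanches – Effects and Circumvention of Time Binning*, arXiv:2109.10292.

[5] D. Notarmuzi, C. Castellano, A. Flammini, D. Mazzilli and F. Radicchi, *Percolation theory of self-exciting temporal processes*, arXiv:2102.02897.

[6] M. Martinello et al., *Neutral theory and scale-free neural dynamics*, arXiv:1703.05079.

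[7] R. V. Williams-García, J. M. Beggs and G. Ortiz, *Unveiling causal activity of complex networks*, arXiv:1603.05659.

[8] A. G. Pakes, J. Austral. Math. Soc. **12**, 476 (1971).

[9] S. di Santo, P. Villegas, R. Burioni and M. A. Muñoz, Phys. Rev. E **95**, 032115 (2017).

[10] L. Zdeborová and F. Krzakala, Adv. Phys. **65**, 453 (2016).

[11] D. G. Kendall, Ann. Math. Statist. **19**, 1 (1948).

[12] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Ch. 20.

[13] J. Wilting and V. Priesemann, Nat. Commun. **9**, 2325 (2018).

[14] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs* (unfinished monograph, 2002), Ch. 2.
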